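# Slow synapses favor the active state of a bistable one-population hybrid neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic hybrid network of Bressloff and Newby has two time constants, $\tau$ for the synaptic current and $\tau_a$ for the spiking activity. Its escape barriers have been calculated when one of them is much larger than the other. We ask how the ratio $\tau/\tau_a$ decides which of two metastable states lives longer. We consider a single bistable population with a smooth, bounded, positive and nondecreasing gain function, and let the system size $K$ tend to infinity at a fixed ratio. We prove that the mean escape times from the quiet and active states are $\exp[K(1+\tau/\tau_a)B_\mp+o(K)]$, where $B_-$ is strictly decreasing and $B_+$ is strictly increasing in $\tau/\tau_a$. Their end values are the barriers of the neural master equation and of the velocity jump process, which therefore give sharp bounds at every ratio. The two states exchange stability at most once as the synapses are slowed, always in favor of the active state, and two explicit integrals determine whether they do. The proof uses a linear system along the optimal escape path from which the gain function is absent.

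## 1. Introduction

Recurrent excitation can give a population of neurons two stable states, one quiet and one active. In a finite population, fluctuations cause rare transitions between them, and the system spends almost all of its time in the state with the higher escape barrier. Away from thermal equilibrium, the deterministic equations do not determine which state this is, since the answer depends on the fluctuations along the whole transition path [17]. A time constant that leaves every fixed point unchanged may therefore select the state that is observed. The synaptic time constant is a natural candidate. It differs greatly between receptor types, and slow excitation is thought to be important for persistent activity [21].

The neural master equation [4, 9] describes the number of active neurons by a birth–death process and treats synapses as instantaneous. Its escape rates were calculated in [5] by the WKB method for chemical master equations [11]. Bressloff and Newby [7] added a synaptic current with time constant $\tau$, driven by spiking activity with time constant $\tau_a$, and calculated the escape rates for $\tau_a\ll\tau$. The two calculations lead to different potentials. If $x$ is the rescaled current and $f$ the gain function, these are

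$$\int\log\frac{x}{f(x)}\,dx\quad(\tau\ll\tau_a),\qquad\qquad \int\Big(1-\frac{f(x)}{x}\Big)dx\quad(\tau_a\ll\tau).\tag{1.1}$$

The interplay between system size and the ratio of time constants was left open in [7]. The related path-integral and large deviation theories of hybrid systems [6, 8, 12, 15] also assume that the discrete variable is fast.

The same process describes a self-activating gene, with a discrete number of mRNA molecules and a continuous protein concentration. Asymptotic calculations for such switches usually take the mRNA to be short-lived [2, 19]. Simulations show that switching times depend strongly on the ratio of lifetimes [18], and that slow positive feedback can prolong them [20]. It is also known that changing the dominant source of noise can change the most stable state [3]. We know of no earlier result that orders the barriers, or limits the number of exchanges of stability, at intermediate ratios. There the escape problem is two-dimensional, detailed balance fails, and no formula for the barrier is available.

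In this paper we obtain such a result for one bistable population with a smooth, bounded, positive and nondecreasing gain. Let $\beta=\tau/(\tau+\tau_a)$, and let $T_-$ and $T_+$ be the mean escape times from the quiet and active states. We prove that, as the system size $K\to\infty$,

$$\frac1K\log T_\pm\to\Big(1+\frac{\tau}{\tau_a}\Big)B_\pm(\beta),\tag{1.2}$$

where $B_-$ is strictly decreasing, $B_+$ is strictly increasing, and their values at $\beta=0$ and $\beta=1$ are the barriers of the two potentials (1.1).

We define the model and its action in §2 and construct an optimal escape path in §3. Along this path, the current and one auxiliary variable satisfy a linear system that does not contain $f$. In §4 we use that system to prove an integral inequality, which fixes the sign of $dB_\pm/d\beta$. In §5 we establish (1.2) and collect the results in Theorem 5.2 and Corollary 5.3. We add three remarks on scope.

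(i) The limit is $K\to\infty$ at fixed $\tau/\tau_a$. We determine exponents and not prefactors. The limit $\tau_a/\tau\to0$ at $K=1$, taken in [7], is a different one, although it produces the same potential.

(ii) As in the calculations of [7], there is no ceiling on the number of active neurons.

(iii) The passage from the action to escape times follows the method of Freidlin and Wentzell [13] and uses an upper bound from [10]. We give the details because the noise is degenerate and the state space is unbounded. The new ingredients are in §3.2, §3.3 and §4.

## 2. Stochastic network model and the action functional

The one-population model of [7] consists of a current $U(t)\ge0$ and a count $N(t)\in\{0,1,2,\dots\}$ of active neurons. Between jumps, $\tau\dot U=-U+wN/K$ with $w>0$. The count increases by one at rate $KF(U)/\tau_a$ and decreases by one at rate $N/\tau_a$. The system size $K$ is the product of the number of neurons and the width of the window in which spikes are counted.

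Set $X=U/w$, $A=N/K$ and $f(x)=F(wx)$. We measure time in units of $\tau+\tau_a$ and write

$$\beta=\frac{\tau}{\tau+\tau_a},\qquad \alpha=1-\beta,\qquad m=\alpha\beta .$$

The process then takes the form

$$\beta\dot X=A-X,\qquad A\to A+\tfrac1K\ \text{ at rate }\ \frac{Kf(X)}{\alpha},\qquad A\to A-\tfrac1K\ \text{ at rate }\ \frac{KA}{\alpha}.\tag{2.1}$$

We make the following assumption throughout.

**(H)** *The function $f\in C^2[0,\infty)$ is positive and nondecreasing, and $f$ and $f'$ are bounded. The function $f(x)-x$ has exactly three zeros $x_-<x_*<x_+$ and changes sign at each.*

Thus $f(x)<x$ on $(x_-,x_*)$ and $f(x)>x$ on $(x_*,x_+)$. We write $f_\infty=\sup f$.

### 2.1. Mean-field dynamics and the limiting potentials

As $K\to\infty$, the process converges on bounded time intervals to a solution of $\beta\dot x=a-x$, $\alpha\dot a=f(x)-a$. Equivalently,

$$m\ddot x+\dot x+x-f(x)=0.\tag{2.2}$$

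The function $m\dot x^2/2+\int_0^x(u-f(u))\,du$ has time derivative $-\dot x^2$. Hence every trajectory converges to one of the three equilibria. A trajectory that starts at rest at a point $x'\ne x_*$ of $[x_-,x_+]$ never passes $x'$ in the direction of $x_*$, and so converges to the stable equilibrium on its own side.

If (2.2) were driven by additive white noise of intensity proportional to $\alpha/K$, it would be Kramers' equation [16]. The escape exponents would then be $K/\alpha=K(1+\tau/\tau_a)$ times constants independent of $\beta$. This is the reason for the normalization in (1.2). The barriers of the potentials (1.1) are

$$B_\pm(0)=\int_{x_\pm}^{x_*}\log\frac{x}{f(x)}\,dx,\qquad B_\pm(1)=\int_{x_\pm}^{x_*}\Big(1-\frac{f(x)}x\Big)dx.\tag{2.3}$$

### 2.2. Action functional

Let $\ell(j|c)=j\log(j/c)-j+c$, with $\ell(0|c)=c$ and $\ell(j|0)=\infty$ for $j>0$. This function is jointly convex, lower semicontinuous and nonnegative, and it vanishes only when $j=c$. Define

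$$L(f,a,v)=\sup_q\big[qv-f(e^q-1)-a(e^{-q}-1)\big]=\min_{j,k\ge0,\ j-k=v}\big[\ell(j|f)+\ell(k|a)\big].\tag{2.4}$$

For $a>0$ the optimizers satisfy $j=fe^q$ and $k=ae^{-q}$, and we have $L_v=q$ and $L_a=1-e^{-q}$.

A *path* is an absolutely continuous pair $x,a\geq0$ with $\beta\dot x=a-x$. Its action is

$$S_\beta[x]=\int L\big(f(x),a,\alpha\dot a\big)\,dt .$$

To treat both transitions together, let $x_0$ be either $x_-$ or $x_+$, and put $\sigma=\operatorname{sgn}(x_*-x_0)$. For $0<\beta<1$, define $B(\beta)$ as the infimum of $S_\beta$ over paths of finite duration that start at $(x_0,x_0)$ and end with $\sigma(x-x_*)\ge0$. We write $B_\pm$ for $B$ when $x_0=x_\pm$.

For $f,a>0$, the function $L$ is smooth and vanishes to second order at $v=f-a$. Hence

$$L=\xi^2\Lambda(f,a,\xi),\qquad \xi=\alpha\dot a+a-f=m\ddot x+\dot x+x-f(x),\tag{2.5}$$

with $\Lambda$ smooth. Taking $x(t)$ to be a cubic polynomial, we obtain the following property.

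**(C)** *Any two states within a small distance $\eta$ of the same equilibrium can be joined in unit time by a path of action $O(\eta^2)$.*

In particular, any path on $\mathbb R$ that leads from $(x_0,x_0)$ to $(x_*,x_*)$ has action at least $B$.

## 3. Optimal escape paths

We use the abbreviations $\phi=e^q-1$ and $s=1-e^{-q}$, both of which have the sign of $q$. Hamilton's equations for the action are

$$\beta\dot x=a-x,\qquad \alpha\dot a=fe^q-ae^{-q},\qquad \alpha\dot q=s-p,\qquad \beta\dot p=p-f'\phi,\tag{3.1}$$

where $f$ and $f'$ are evaluated at $x$. The third equation can also be written as

$$\alpha\dot\phi=\phi-e^qp.\tag{3.2}$$

Direct differentiation shows that (3.1) conserves the energy

$$E=f\phi-as+p(a-x)=f\phi-xs-m\dot q\dot x.\tag{3.3}$$

We need a minimizing solution for which the signs of $q$, $p$ and $\dot x$ are known. We obtain these signs first for paths of fixed duration.

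### 3.1. Paths of finite duration

Let $B_{t_f}$ be the infimum of the action when the duration is fixed at $t_f$. For large $t_f$, a sufficiently slow smooth path has $a>0$, has finite action, and ends strictly beyond $x_*$. Waiting at the equilibrium costs nothing, so $B_{t_f}$ decreases to $B$ as $t_f\to\infty$.

**Lemma 3.1.** *For large $t_f$, the infimum $B_{t_f}$ is attained by a solution of (3.1) with $x(t_f)=x_*$, $q(t_f)=0$ and $E>0$. On $(0,t_f)$, the quantities $\sigma q$, $\sigma p$ and $\sigma\dot x$ are positive.*

*Proof.* Describe a path by fluxes $j,k\ge0$ in $L^1$ with $\alpha\dot a=j-k$, so that $a$ and $x$ are affine functions of $(j,k)$. Along a minimizing sequence, $j$ is uniformly integrable because $f$ is bounded. Hence $a$ is bounded, and then $k$ is uniformly integrable. A subsequence of the fluxes converges weakly in $L^1$, and the corresponding paths converge uniformly. By lower semicontinuity, the limit $(\bar j,\bar k,\bar x,\bar a)$ is a minimizer.

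We derive (3.1) by convexity, which does not require us to know in advance that $\bar a>0$. Put $\bar f=f(\bar x)$ and $g=(\bar j/\bar f-1)f'(\bar x)$, and write

$$\ell(j|f(x))=\ell(j|\bar f)+\big[\,j\log(\bar f/f(x))+f(x)-\bar f\,\big].$$

Along a segment from the minimizer to another path, the integral of the bracket has initial derivative $-\int g\,(x-\bar x)\,dt$. The minimizer therefore also minimizes the convex functional

$$G=\int_0^{t_f}\big[\ell(j|\bar f)+\ell(k|a)-gx\big]dt$$

subject to $\sigma(x(t_f)-x_*)\ge0$. This constraint can be satisfied strictly. Hence there is a Lagrange multiplier $\mu$, with $\sigma\mu\ge0$ and $\mu(\bar x(t_f)-x_*)=0$, such that the minimizer minimizes $G-\mu x(t_f)$ without the constraint.

Define $p$ and $r$ by the linear equations

$$\beta\dot p=p-g,\quad \beta p(t_f)=\mu,\qquad\qquad \alpha\dot r=(1-p)r-1,\quad r(t_f)=1.$$

Variation of constants gives $r>0$, and $q=\log r$ satisfies $\alpha\dot q=s-p$. Along any path,

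$$\frac{d}{dt}(\beta px+\alpha qa)=-gx+sa+q(j-k).$$

Integrating this identity yields

$$G-\mu x(t_f)=\text{constant}+\int_0^{t_f}\big[\ell(j|\bar fe^q)+\ell(k|ae^{-q})\big]dt .$$

The last integral vanishes for the fluxes $j=\bar fe^q$, $k=ae^{-q}$, where $a>0$ solves $\alpha\dot a=\bar fe^q-ae^{-q}$. So it vanishes at the minimizer. Thus $\bar j=\bar fe^q$, $\bar k=\bar ae^{-q}$ and $g=f'\phi$, which is (3.1). We now drop the bars.

If $\mu=0$, then $q\equiv p\equiv0$ and the path stays at $x_0$, which is impossible. So $\sigma\mu>0$ and $x(t_f)=x_*$. Regard (3.2) and the last equation of (3.1) as a linear system for $(\phi,p)$. In reversed time its off-diagonal coefficients are $e^q/\alpha>0$ and $f'/\beta\ge0$. Hence $\sigma p>0$ and $\sigma q>0$ on $[0,t_f)$.

Evaluating the energy at $t=0$ gives

$$E=x_0\,\phi(0)s(0)>0.\tag{3.4}$$

Whenever $a=x$ we have $E=s(fe^q-x)$, so that $\sigma\alpha\dot a=\sigma(fe^q-x+xs)>0$. Thus $\sigma(a-x)$ has a positive derivative at each of its zeros, and it is positive for $t>0$. ∎

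**Lemma 3.2.** *As $t_f\to\infty$, we have $E\to0$. The solutions of Lemma 3.1 are uniformly bounded, and $a$ is uniformly bounded away from zero.*

*Proof.* By Lemma 3.1, $x$ stays between $x_0$ and $x_*$. Suppose that $E\ge E_0>0$, and choose $\delta>0$ so that $|f\phi-xs|\le E_0/2$ when $|q|\le\delta$. At such times (3.3) gives $-m\dot q\dot x\ge E_0/2$. So once $|q|\le\delta$, it decreases until $t_f$. Applying the Cauchy–Schwarz inequality to $\int|\dot q\dot x|^{1/2}dt$ shows that this stage lasts at most $(2m\delta|x_*-x_0|/E_0)^{1/2}$. Before this stage, $L\ge\ell(fe^q|f)$ is bounded below by a positive constant. Since $B_{t_f}$ is bounded, so is $t_f$. This proves that $E\to0$.

The maximum of $|q|$ occurs at $t=0$, where $\dot x=0$, or at a zero of $\dot q$. In both cases $f\phi-xs=E$ there. The left side tends to $+\infty$ with $|q|$, so $q$ is bounded. The second equation of (3.1) then confines $a$ to a compact subset of $(0,\infty)$.

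Finally, if $\sigma p(t)\ge M>\sup|f'\phi|$, then $\sigma p\geq M$ at all later times, and $\sigma\alpha\dot q\le\sup|s|-M$. Since $q$ is bounded, this bounds $p$ on $[0,t_f-1]$. The linear equation for $p$ extends the bound to $[0,t_f]$. ∎

### 3.2. The heteroclinic path and a linear system

**Proposition 3.3.** *There is a solution of (3.1) on $\mathbb R$ from $(x_0,x_0,0,0)$ to $(x_*,x_*,0,0)$ with action $B$ and with*

$$E=0,\qquad\sigma q>0,\qquad\sigma p\ge0,\qquad\sigma\dot x>0.$$

*The functions $y=\dot x/\phi$ and $b=ae^{-q}$ satisfy*

$$\dot x=\phi y,\qquad m\dot y=b-y,\qquad b=(x+\beta\phi y)e^{-q}.\tag{3.5}$$

*Moreover, $y(t)$ is a weighted average of the past values of $b$, and $y$ has the same limits as $x$ at $\pm\infty$.*

For given $q(t)$, (3.5) is a linear system for $(x,y)$ in which $f$ does not appear. The pair $(b,\phi)$ consists of the usual generating-function variables of a birth–death process [1].

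*Proof.* Shift time so that each solution of Lemma 3.1 has $x(0)=(x_0+x_*)/2$. By Lemma 3.2, a subsequence converges as $t_f\to\infty$ to a bounded solution on an interval with endpoints $-\infty\le t_-<0<t_+\le\infty$. The limit has $E=0$ and $\sigma q,\sigma p,\sigma\dot x\ge0$, and $a$ is bounded away from zero. Its action is at most $B$ by Fatou's lemma. At a finite endpoint $q=0$, by (3.4) or by the terminal condition.

We first show that $q$ and $p$ cannot vanish at the same finite time. If they did, they would vanish identically and $x$ would solve (2.2). Since $\sigma(f-x)\le0$ between $x_0$ and $x_*$, the nonnegative function $\sigma e^{t/m}\dot x$ would be nonincreasing. It tends to zero at $t_-$, so $x$ would be constant. But $x(0)$ is not a fixed point.

Now suppose that $q(t_1)=0$ at a finite time $t_1$. Then $\sigma\alpha\dot q(t_1)=-\sigma p(t_1)<0$, which forces $t_1=t_+$. From $E=0$ we get $a=x=x_*$ at this time, and (3.1) gives $\dot x=\ddot x=0$ and $m\dddot x=2x_*\dot q$. Thus $\sigma\dot x<0$ just before $t_+$, a contradiction. The solution is therefore defined on $\mathbb R$, and $\sigma q>0$.

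Since $a-x=\beta\phi y$ and $as=b\phi$, the equation $E=0$ becomes

$$f=b-\beta py.\tag{3.6}$$

Using (3.1), (3.2) and then (3.6), we find

$$m\phi\dot y=m\ddot x-my\dot\phi=(fe^q-b-\alpha\phi y)-\beta y(\phi-e^qp)=\phi\,(b-y).$$

This proves (3.5). As $b$ is bounded and $y\ge0$,

$$y(t)=ce^{-t/m}+\frac1m\int_{-\infty}^te^{-(t-t')/m}\,b(t')\,dt',\qquad c\ge0.$$

If $c>0$, then $\phi=\dot x/y=O(e^{t/m})$ as $t\to-\infty$. However, (3.2) and $\sigma p\ge0$ imply that $|\phi(t)|\ge|\phi(0)|e^{t/\alpha}$ for $t<0$. These bounds are incompatible because $m<\alpha$. So $c=0$, the function $y$ stays in a compact subset of $(0,\infty)$, and $\sigma\dot x>0$.

The function $x$ is monotone and bounded, with bounded second and third derivatives. Hence $\dot x,\ddot x\to0$ at both ends, and so $q\to0$. Since $p$ is bounded,

$$p(t)=\frac1\beta\int_t^\infty e^{-(t'-t)/\beta}f'\phi\,dt',\tag{3.7}$$

and therefore $p\to0$. By (3.1), the limits of $x$ are fixed points of $f$, so they are $x_0$ and $x_*$. The functions $b$ and $y$ have the same limits. Property (C) shows that the action is at least $B$. ∎

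### 3.3. Signs and uniform bounds

For each $\beta$, fix a path as in Proposition 3.3, and let $Q(x)=\log(x/f(x))$.

**Lemma 3.4.** *Along this path,*

$$\sigma\dot y\ge0,\qquad\sigma(x-y)>0,\qquad\beta\dot y>-y.\tag{3.8}$$

*There is a constant $C$, independent of $\beta\in(0,1)$, such that*

$$|q|,|\dot x|\le C,\qquad C^{-1}\le a,b,y\le C,\qquad|q-Q(x)|\le Cm.\tag{3.9}$$

*Proof.* Equations (3.1) and (3.6) give $\alpha\dot b=f-b+pb=p(b-\beta y)$. Therefore $D=b-y=m\dot y$ satisfies

$$\dot D=py+\Big(\frac p\alpha-\frac1m\Big)D.$$

The function $D$ is bounded, and its coefficient tends to $-1/m$ at $-\infty$. Variation of constants from $-\infty$ gives $\sigma D\ge0$, which is the first inequality in (3.8). The second follows because (3.5) can be rearranged as

$$x-y=\alpha\dot x+me^q\dot y.\tag{3.10}$$

For the third, put $h=x-\beta y$. Then (3.5) gives

$$\beta\dot y=he^{-q}/\alpha-y,\qquad \dot h=ye^q-he^{-q}/\alpha.$$

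Since $h\to\alpha x_0>0$ at $-\infty$, and $\dot h>0$ at any zero of $h$, we have $h>0$. Hence $\beta\dot y>-y$.

Next, dividing (3.3) by $\phi$ yields

$$my\dot q=f\,\big(1-e^{Q(x)-q}\big).\tag{3.11}$$

At the maximum of $|q|$ we therefore have $q=Q(x)$, which bounds $q$ independently of $\beta$. At an extremum of $a$ we have $a=fe^{2q}$, and the limits of $a$ lie in $[x_-,x_+]$. This bounds $a$ above and below. The bounds on $b$, on its average $y$, and on $\dot x=\phi y$ follow.

Finally, $q-Q(x)$ tends to zero at both ends. Where its modulus is largest, $\dot q=Q'(x)\dot x$ is bounded, and (3.11) gives $|q-Q(x)|\le Cm$. ∎

## 4. Dependence of the barriers on the time constants

Let $\chi(u)=e^u-1-u\ge0$. The variation of the barrier with $\beta$ is governed by two integrals along the optimal path,

$$I=\int_{\mathbb R}\chi(-q)\,|\dot x|\,dt,\qquad J=\int_{\mathbb R}\chi(q)\,|\dot y|\,dt .$$

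Both are bounded uniformly in $\beta$, since $q$ is bounded and $x$ and $y$ move monotonically from $x_0$ to $x_*$.

### 4.1. An integral inequality

**Lemma 4.1.** *For both directions of escape, $I>\alpha J$.*

*Proof.* We compare $q$ with $\rho=\log(x/y)$, which has the sign $\sigma$ by (3.8). From (3.10) and (3.5), respectively,

$$\alpha e^q\dot y-\dot x=\frac y\beta\,(e^\rho-e^q),\qquad \alpha e^\rho\dot y-\dot x=\frac a\beta\,(e^{\rho-q}-1).$$

Both right sides have the sign of $\rho-q$. The function $u\mapsto\alpha e^u\dot y-\dot x$ is monotone, so it has this sign for all $u$ between $q$ and $\rho$. For the same $u$, the factor $1-e^{-u}$ has the sign $\sigma$. Hence, at each time,

$$\sigma\int_q^\rho(1-e^{-u})(\alpha e^u\dot y-\dot x)\,du\ge0.$$

Evaluating the integral, with $\sigma\dot x=|\dot x|$ and $\sigma\dot y=|\dot y|$, gives

$$\chi(-q)|\dot x|-\alpha\chi(q)|\dot y|\ \ge\ \chi(-\rho)|\dot x|-\alpha\chi(\rho)|\dot y|.\tag{4.1}$$

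On the other hand,

$$\frac{d}{dt}\big[(x+y)\rho-2(x-y)\big]=\chi(-\rho)\,\dot x-\chi(\rho)\,\dot y,$$

and the bracket vanishes at both ends of the path. The integrals of $\chi(-\rho)|\dot x|$ and $\chi(\rho)|\dot y|$ therefore have a common value $I_0>0$. Integrating (4.1) yields $I-\alpha J\ge\beta I_0>0$. ∎

### 4.2. Monotonicity of the barriers

**Proposition 4.2.** *The function $B$ is positive and locally Lipschitz on $(0,1)$, and it extends continuously to $[0,1]$ with the end values (2.3). On $(0,1)$, the functions $\sigma B$ and $B/\beta$ are strictly decreasing, and $B/\alpha$ is strictly increasing.*

*Proof.* The barrier is positive because $q\ne0$ on the optimal path.

We first record some integrability. Since $\int\dot x^2dt\le C|x_*-x_0|$, the functions $\dot x$, $\phi$ and $q$ are bounded in $L^2\cap L^\infty$. The same then holds for $\xi=f\phi+as$, for $p$ by (3.7), for $\dot\phi$ by (3.2), and for $\ddot x=\dot\phi y+\phi\dot y$. These bounds are uniform for $\beta$ in compact subsets of $(0,1)$.

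Because $\dot q\dot x=y\,\frac{d}{dt}\chi(q)$, two integrations by parts give

$$\int q\ddot x\,dt=-\int\dot q\dot x\,dt=\int\chi(q)\,\dot y\,dt=\sigma J.\tag{4.2}$$

By (3.3) with $E=0$, the Lagrangian on the path is

$$L=\alpha q\dot a-f\phi+as=(\alpha q+\beta s)\dot x+m(q\ddot x-\dot q\dot x).$$

Consequently

$$B=\int_{x_0}^{x_*}(\alpha q+\beta s)\,dx+2\sigma mJ.\tag{4.3}$$

By (3.9), $q=\log(x/f)+O(m)$ and $s=1-f/x+O(m)$. Thus

$$B(\beta)=\alpha B(0)+\beta B(1)+O(m),$$

which identifies the end values.

Now keep the function $x(t)$ fixed and replace $\beta$ by a nearby value $\beta'$. This changes $a$ by $(\beta'-\beta)\dot x$ and $\xi$ by $(m'-m)\ddot x$, where $m'=\beta'(1-\beta')$. By (2.5) and the bounds above, $S_{\beta'}[x]$ is continuously differentiable in $\beta'$ near $\beta$. The size of the neighborhood and a bound on the derivative can be chosen locally uniformly in $\beta$.

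Property (C) gives $B(\beta')\le S_{\beta'}[x]$, with equality at $\beta'=\beta$. Hence $B$ is locally Lipschitz, and wherever it is differentiable its derivative equals that of $S_{\beta'}[x]$. Using $L_a=s$, $L_v=q$, the identity $q-s=\chi(-q)$ and (4.2), we obtain for almost every $\beta$

$$\frac{dB}{d\beta}=\int\big[(s-q)\dot x+(\alpha-\beta)q\ddot x\big]dt=-\sigma\big[(I-\alpha J)+\beta J\big].\tag{4.4}$$

By Lemma 4.1, $\sigma B$ is strictly decreasing.

Combining (4.3) with (4.4) gives

$$\alpha^2\frac{d}{d\beta}\frac B\alpha=B+\alpha\frac{dB}{d\beta}=\int|s\dot x|\,dt+\sigma\alpha J,$$

$$-\beta^2\frac{d}{d\beta}\frac B\beta=B-\beta\frac{dB}{d\beta}=\int|q\dot x|\,dt+\sigma\beta J.$$

For $\sigma=1$, both expressions are positive. For $\sigma=-1$, the first is positive because $dB/d\beta>0$. For the second, (3.8) gives $\beta|\dot y|<y$, and convexity gives $\chi(q)\le q\chi'(q)=q\phi$. Therefore $\beta\chi(q)|\dot y|<|q\dot x|$, and the second expression is positive as well. ∎

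## 5. Lifetimes of the metastable states

### 5.1. First passage times

Fix $\beta$ and set $V=B/\alpha$. We use two elementary properties of the process $Z=(X,A)$.

First, it is monotone: two copies with componentwise ordered initial states can be coupled so that they remain ordered. When their counts agree, we give them common deaths and let each birth of the lower copy be a birth of the upper one. This is possible because $f$ is nondecreasing. The mean-field flow preserves the same order.

Second, the generator maps $W=\beta X+2\alpha A$ to $2f(X)-X-A\le2f_\infty-W/2$. Hence

$$\mathbb E_z W(Z(t))\le e^{-t/2}W(z)+4f_\infty.\tag{5.1}$$

We also use the following special case of the upper bound of Dupuis, Ellis and Weiss [10, Theorem 1.1]. Consider Markov processes in $\mathbb R^d$ with drift $v(z)$ and finitely many jumps $e_i/K$ at rates $K\lambda_i(z)$, where $v$ and the $\lambda_i$ are bounded and continuous. On a fixed time interval, let $\mathcal I$ be the action whose Lagrangian is the Legendre transform of $v\cdot\theta+\sum_i\lambda_i(e^{\theta\cdot e_i}-1)$. Let $\mathcal C\subset\mathbb R^d$ be compact. Then the trajectories that start in $\mathcal C$ and have $\mathcal I\le c$ form a compact set. Moreover, for every closed set $\mathcal F$ in the Skorokhod space,

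$$\limsup_{K\to\infty}\frac1K\log\sup_{z\in\mathcal C}\mathbb P_z(\mathcal F)\le-\inf\{\mathcal I(\varphi):\varphi\in\mathcal F,\ \varphi(0)\in\mathcal C\}.\tag{5.2}$$

This applies to (2.1) after its coefficients are modified outside a box $[0,R]^2$. Inside the box, $\mathcal I=S_\beta/\alpha$.

**Proposition 5.1.** *Let $\vartheta(x_1)$ be the first time at which $\sigma(X-x_1)\ge0$, and let $\delta>0$.*

*(a) Let $x_1$ be $x_*$, or lie strictly between $x_*$ and the stable point other than $x_0$. There is a constant $C$ such that, for all large $K$ and all initial states $z$,*

$$\mathbb E_z\vartheta(x_1)\le C\big(W(z)+e^{K(V+\delta)}\big).$$

*(b) Suppose that the initial states converge to $(x',x')$, where $x'$ is $x_0$ or lies strictly between $x_0$ and $x_*$. Then $\mathbb P\big(\vartheta(x_*)\le e^{K(V-\delta)}\big)\to0$.*

*Proof of (a).* Choose $R>x_+$ so that $W\ge8f_\infty+2$ outside $[0,R]^2$. We claim that there is a time $t_0\ge2$ such that, for large $K$,

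$$\mathbb P_z(\vartheta(x_1)\le t_0)\ge e^{-K(V+\delta)}\quad\text{for all states }z\in[0,R]^2.\tag{5.3}$$

By monotonicity, it is enough to start at $(0,0)$ if $\sigma=1$, and at $(R,\lceil KR\rceil/K)$ if $\sigma=-1$. The mean-field trajectory from this corner of the box converges to $(x_0,x_0)$, because the flow preserves order.

Follow this trajectory until it is close to $(x_0,x_0)$. Then follow a long segment of the optimal path, and finally the mean-field trajectory that starts at rest just beyond $x_*$. Join the pieces using (C). The resulting path ends strictly beyond $x_1$ at some time $t_0$, and we can arrange that $S_\beta/\alpha<V+\delta$. Along it, the equation $\alpha\dot a=fe^q-ae^{-q}$ defines a bounded, piecewise continuous function $q(t)$.

Let $\widetilde{\mathbb P}$ be the law of the process whose birth and death rates are multiplied by $e^{q(t)}$ and $e^{-q(t)}$. Under this law, the martingale part of $A$ has variance $O(1/K)$. By Gronwall's inequality, $Z$ converges to the path, uniformly in probability. It follows that

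$$\frac1K\log\frac{d\widetilde{\mathbb P}}{d\mathbb P}=\int_0^{t_0}q\,dA-\frac1\alpha\int_0^{t_0}\big(f(X)\phi-As\big)dt\ \longrightarrow\ \frac{S_\beta}\alpha$$

in $\widetilde{\mathbb P}$-probability. This proves (5.3).

By (5.1) and the choice of $R$,

$$\mathbb E_zW(Z(t_0))\le W(z)-1+(4f_\infty+1)\,\mathbf 1_{[0,R]^2}(z).$$

Sum this inequality over the times $0,t_0,2t_0,\dots$ that precede $\vartheta(x_1)$. By (5.3), the expected number of these times at which $Z$ lies in the box is at most $e^{K(V+\delta)}$. This gives (a).

*Proof of (b).* Put $t_K=e^{K(V-\delta)}$, and now choose $R>ef_\infty+V$. The generator applied to $e^N$ is negative for $N>eKf_\infty$, so it is everywhere at most $(2Kf_\infty/\alpha)e^{eKf_\infty}$. Optional stopping shows that the probability of leaving $[0,R]^2$ before $t_K$ tends to zero.

For small $\eta>0$, let $\mathcal U$ be the open ball of radius $\eta$ about $(x_0,x_0)$, let $\Gamma$ be the line $x=x_*-\sigma\eta$, and let

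$$\mathcal C=\{(x,a)\in[0,R]^2:\ \sigma(x_*-x)\ge\eta\}.$$

A path in $\mathcal C$ arrives at $\Gamma$ with $\sigma(a-x)\ge0$. If $|a-x_*|$ is below a small fixed constant, (C) extends the path to $x_*$ at small cost. Otherwise, for $\eta$ small enough, the mean-field flow carries it to $x_*$ at no cost. Using (C) near $x_0$ as well, we can fix $\eta<|x_*-x'|$ so that every path in $\mathcal C$ from $\mathcal U$ to $\Gamma$ has $\mathcal I\ge V-\delta/3$.

No mean-field trajectory stays forever in the compact set $\mathcal C\setminus\mathcal U$. Hence there is an integer $t_1$ such that none stays there for a time $t_1$. By compactness of the level sets of $\mathcal I$, paths that do stay there for a time $t_1$ have action bounded below by a positive constant. So for some multiple $t_2$ of $t_1$, paths that stay there for a time $t_2$ have $\mathcal I\ge V$.

Consider the trajectories on $[0,t_2+1]$ that remain in $\mathcal C$ until they lie on $\Gamma$ at some time in $[t_2,t_2+1]$. Every continuous trajectory in the closure of this set belongs to the set. Whether or not it visits $\mathcal U$ before $t_2$, it has $\mathcal I\ge V-\delta/3$.

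Apply (5.2) and the Markov property at time $k-t_2$. For large $K$ and every integer $k\ge t_2$, the probability of first reaching $\Gamma$ during $[k,k+1]$, without having left the box, is at most $e^{-K(V-2\delta/3)}$. The sum over $k\le t_K$ tends to zero. The probability of reaching $\Gamma$ before $t_2$ also tends to zero, by §2.1. ∎

### 5.2. Results

Let $T_-$ be the mean time for $X$ to reach a fixed level in $[x_*,x_+)$, starting from $X=x_-$ and $N=\lfloor Kx_-\rfloor$. Let $T_+$ be the mean time to reach a fixed level in $(x_-,x_*]$, starting from $X=x_+$ and $N=\lfloor Kx_+\rfloor$.

**Theorem 5.2.** *Assume (H). For every fixed $\tau,\tau_a>0$,*

$$V_\pm:=\lim_{K\to\infty}\frac1K\log T_\pm=\Big(1+\frac\tau{\tau_a}\Big)B_\pm(\beta),\qquad\beta=\frac{\tau}{\tau+\tau_a}.$$

*(a) The functions $B_\pm$ are continuous on $[0,1]$, with the end values (2.3). The function $B_-$ is strictly decreasing and $B_+$ is strictly increasing. In particular, for $0<\beta<1$,*

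$$\int_{x_-}^{x_*}\Big(1-\frac fx\Big)dx<B_-(\beta)<\int_{x_-}^{x_*}\log\frac xf\,dx,$$

$$\int_{x_*}^{x_+}\log\frac fx\,dx<B_+(\beta)<\int_{x_*}^{x_+}\Big(\frac fx-1\Big)dx,$$

*and these are the best bounds that do not depend on $\beta$.*

*(b) As functions of $\tau/\tau_a$, both exponents $V_\pm$ are strictly increasing, and both products $(\tau_a/\tau)V_\pm$ are strictly decreasing.*

*Proof.* Proposition 5.1 gives the limit, since $1/\alpha=1+\tau/\tau_a$. The remaining statements are those of Proposition 4.2, because $V=B/\alpha$ and $(\tau_a/\tau)V=B/\beta$. ∎

We call the state with the strictly larger exponent *dominant*. Define

$$\Delta_0=\int_{x_-}^{x_+}\log\frac{x}{f(x)}\,dx,\qquad\Delta_1=\int_{x_-}^{x_+}\Big(1-\frac{f(x)}x\Big)dx .$$

**Corollary 5.3.** *Assume (H). Then $\Delta_1<\Delta_0$, and exactly one of the following holds.*

1. *$\Delta_1\ge0$, and the quiet state is dominant for every ratio $\tau/\tau_a$.*
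2. *$\Delta_0\le0$, and the active state is dominant for every ratio.*
3. *$\Delta_1<0<\Delta_0$, and there is a unique critical ratio. The quiet state is dominant below it and the active state is dominant above it.*

*Whenever a state is dominant, every stationary distribution gives probability $1-o(1)$, as $K\to\infty$, to the event that $X$ lies on the same side of $x_*$ as that state.*

*Proof.* By Theorem 5.2, $B_--B_+$ is continuous and strictly decreasing, with end values $\Delta_0$ and $\Delta_1$. This gives the three cases.

For the last statement, suppose that $V_+<v<V_-$, and fix $x_1\in(x_-,x_*)$. By (5.1), a stationary process has $\mathbb EW\le4f_\infty$. Couple it below a copy in which $X(0)$ is replaced by $\max(X(0),x_+)$. By Proposition 5.1(a), the upper copy descends to $x_1$ before time $e^{Kv}$ with probability tending to one. At that moment $A\le x_1+1/K$. By monotonicity and Proposition 5.1(b), it then stays below $x_*$ for a further time $e^{Kv}$ with probability tending to one. Hence the stationary process has $\mathbb P(X(e^{Kv})\ge x_*)\to0$. The case $V_-<V_+$ is symmetric. ∎

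The third case occurs for the sigmoid $F(u)=F_0/(1+e^{-\gamma(u-\kappa)})$ used in [7], for a suitable range of thresholds, whenever $w\gamma F_0>4$. Indeed, (H) then holds for $\kappa$ in an interval $(\kappa_1,\kappa_2)$. Both $\Delta_0$ and $\Delta_1$ increase strictly with $\kappa$, because $\partial f/\partial\kappa<0$ and their integrands vanish at $x_\pm$. Both are negative near $\kappa_1$, where $x_*$ meets $x_-$, and positive near $\kappa_2$, where $x_*$ meets $x_+$. Since $\Delta_1<\Delta_0$, their zeros enclose a nonempty interval of thresholds. For each of these thresholds, increasing $\tau$ alone moves the stationary distribution from the quiet side to the active side.

As a numerical illustration, take the parameters $F_0=2$, $\gamma=4$, $\kappa=1$ and $w=1.15$ of [7]. Quadrature of (2.3) shows that $B_-$ falls from about $0.37$ to $0.27$ as the synapses are slowed, while $B_+$ rises from about $0.24$ to $0.27$. The two wells are nearly balanced for slow synapses, but the quiet well is much deeper for fast ones.

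## 6. Discussion

For a single population satisfying (H), the potentials of the neural master equation and of the velocity jump process give the two ends of a monotone family of barriers. Slower synapses increase both escape exponents. After the common factor $1+\tau/\tau_a$ is removed, they lower the barrier of the quiet state and raise that of the active state. Neither the mean-field equations nor their perturbation by additive white noise shows this asymmetry. Equation (2.2) is even unchanged when $\tau$ and $\tau_a$ are interchanged. Read as a statement about a self-activating gene, the theorem says that a longer protein lifetime, relative to that of the mRNA and at fixed $f$ and $K$, favors the expressing state.

Two features of the model were used in the proof. The monotonicity of $f$ gave the signs of the momenta and the ordering of sample paths. The restriction to one population allowed us to divide the energy relation by the single factor $e^q-1$, and so to eliminate $f$ in (3.5). This step has no evident counterpart for an excitatory–inhibitory pair, and we do not know whether such a network can exchange stability more than once.

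Finally, the exponents do not determine the relative occupation of the two states at the critical ratio itself. That depends on subexponential factors of the kind studied in reaction-rate theory [14], which we have not considered.

## References

[1] M. Assaf and B. Meerson, *WKB theory of large deviations in stochastic populations*, J. Phys. A, 50 (2017), 263001.

[2] M. Assaf, E. Roberts, and Z. Luthey-Schulten, *Determining the stability of genetic switches: explicitly accounting for mRNA noise*, Phys. Rev. Lett., 106 (2011), 248102.

[3] J. Jaruszewicz, P. J. Zuk, and T. Lipniacki, *Type of noise defines global attractors in bistable molecular regulatory systems*, J. Theoret. Biol., 317 (2013), pp. 140–151.

[4] P. C. Bressloff, *Stochastic neural field theory and the system-size expansion*, SIAM J. Appl. Math., 70 (2009), pp. 1488–1521.

[5] P. C. Bressloff, *Metastable states and quasicycles in a stochastic Wilson–Cowan model of neuronal population dynamics*, Phys. Rev. E, 82 (2010), 051903.

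[6] P. C. Bressloff and O. Faugeras, *On the Hamiltonian structure of large deviations in stochastic hybrid systems*, J. Stat. Mech. (2017), 033206; arXiv:1410.2152.

[7] P. C. Bressloff and J. M. Newby, *Metastability in a stochastic neural network modeled as a velocity jump Markov process*, SIAM J. Appl. Dyn. Syst., 12 (2013), pp. 1394–1435; arXiv:1304.6960.

[8] P. C. Bressloff and J. M. Newby, *Path integrals and large deviations in stochastic hybrid systems*, Phys. Rev. E, 89 (2014), 042701.

[9] M. A. Buice and J. D. Cowan, *Field-theoretic approach to fluctuation effects in neural networks*, Phys. Rev. E, 75 (2007), 051919.

[10] P. Dupuis, R. S. Ellis, and A. Weiss, *Large deviations for Markov processes with discontinuous statistics, I: General upper bounds*, Ann. Probab., 19 (1991), pp. 1280–1297.

[11] M. I. Dykman, E. Mori, J. Ross, and P. M. Hunt, *Large fluctuations and optimal paths in chemical kinetics*, J. Chem. Phys., 100 (1994), pp. 5735–5750.

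[12] A. Faggionato, D. Gabrielli, and M. Ribezzi Crivellari, *Averaging and large deviation principles for fully-coupled piecewise deterministic Markov processes and applications to molecular motors*, Markov Process. Related Fields, 16 (2010), pp. 497–548.

[13] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 2nd ed., Springer, New York, 1998.

[14] P. Hänggi, P. Talkner, and M. Borkovec, *Reaction-rate theory: fifty years after Kramers*, Rev. Mod. Phys., 62 (1990), pp. 251–341.

[15] Y. Kifer, *Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging*, Mem. Amer. Math. Soc., 201 (2009), no. 944.

[16] H. A. Kramers, *Brownian motion in a field of force and the diffusion model of chemical reactions*, Physica, 7 (1940), pp. 284–304.

[17] R. Landauer, *Inadequacy of entropy and entropy derivatives in characterizing the steady state*, Phys. Rev. A, 12 (1975), pp. 636–638.

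[18] P. Mehta, R. Mukhopadhyay, and N. S. Wingreen, *Exponential sensitivity of noise-driven switching in genetic networks*, Phys. Biol., 5 (2008), 026005; arXiv:0711.2497.

[19] J. Newby, *Bistable switching asymptotics for the self regulating gene*, J. Phys. A, 48 (2015), 185001; arXiv:1407.4344.

[20] P. Smolen, D. A. Baxter, and J. H. Byrne, *Interlinked dual-time feedback loops can enhance robustness to stochasticity and persistence of memory*, Phys. Rev. E, 79 (2009), 031902; arXiv:1208.6050.

[21] X.-J. Wang, *Synaptic basis of cortical persistent activity: the importance of NMDA receptors to working memory*, J. Neurosci., 19 (1999), pp. 9587–9603.
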